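# DPP Sampling for Nyström via a Projection Identity, with Application to Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method approximates a kernel matrix from a few of its columns, the *landmarks*. Li, Jegelka and Sra bounded its expected relative error when $c$ landmarks are drawn from a determinantal point process (DPP). Their proof rests on an inequality of Guruswami and Sinop for the coefficients of the characteristic polynomial. We give a short, self-contained proof of the same bounds that uses neither that polynomial nor any inequality for symmetric functions. We write the expected residual as a weighted sum of orthogonal projectors of rank $c+1$. Hence no direction carries more than a $1/(c+1)$ share of the error, and the theorem follows. The same identity also sharpens their bound for kernel ridge regression under white noise.

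## 1 Introduction

Kernel methods work with an $N\times N$ positive semidefinite (PSD) matrix $K$ that is often too large to invert. The *Nyström method* [1] replaces it by $\tilde K=K_{\cdot,C}K_{C,C}^\dagger K_{C,\cdot}$, where $C$ is a set of $c$ landmarks. The quality of $\tilde K$ is measured against that of the best rank-$k$ approximation $K_k$, for a target rank $k\le c$.

A natural rule is to draw $C$ with probability proportional to $\det K_{C,C}$. Deshpande et al. [2] introduced this rule as volume sampling, and Belabbas and Wolfe [3] applied it to Nyström with $c=k$. Guruswami and Sinop [4] obtained the factor $(c+1)/(c+1-k)$ for column selection with any $c\ge k$. Li, Jegelka and Sra [5] derived from their work the relative error bounds for DPP-Nyström [5, Theorem 1], which are the subject of this paper.

The established proof has two stages. It first converts the expected trace error into a ratio of elementary symmetric polynomials in the eigenvalues, by way of the characteristic polynomial. It then bounds that ratio. For this, [4] proves that the ratio is Schur-concave, passes by majorization to a spectrum with two levels, and estimates a quotient of binomial sums. The resulting inequality is imported as Lemma 2 of [5]. Later treatments known to us likewise work with these polynomials or quote the result [6, 7, 8].

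First, we prove the bounds of [5] at full strength with both stages removed. We use the base-times-height formula for Gram determinants and the fact that the diagonal entries of an orthogonal projector lie in $[0,1]$. The theorem belongs to [4, 5], and our contribution is the proof.

Second, we apply the same identity to kernel ridge regression. For white noise, it improves a factor $c+1$ in [5, Theorem 3] to $\sqrt{c+1}$. The Markov chain analysis in [5] is independent of these results, and we do not revisit it.

## 2 Background and Notation

Let $K=U\Lambda U^\top$ be PSD, with $U$ orthogonal, eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$, and rank $r(K)$. Put $B=\Lambda^{1/2}U^\top$ and call its columns $b_1,\dots,b_N$. Then
$$
B^\top B=K,\qquad BB^\top=\sum_{i}b_ib_i^\top=\Lambda .
$$
For $S\subseteq[N]$, let $P_S$ be the orthogonal projector onto the span of $\{b_i:i\in S\}$, and let $d_S=\det K_{S,S}$ be the Gram determinant of these vectors.

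**The Nyström Method.** Since $P_C=B_{\cdot,C}(B_{\cdot,C}^\top B_{\cdot,C})^\dagger B_{\cdot,C}^\top$, we have $\tilde K=B^\top P_CB$. Therefore
$$
K-\tilde K=B^\top(I-P_C)B\succeq0,\qquad \operatorname{tr}(K-\tilde K)=\operatorname{tr}\big(\Lambda(I-P_C)\big).\tag{2.1}
$$

**Determinantal Point Processes.** Let $Z_j=\sum_{|S|=j}d_S$. For $c\le r(K)$, the distribution $c$-DPP$(K)$ gives each set $C$ of size $c$ the probability $d_C/Z_c$. The only fact we need about these weights is the base-times-height formula
$$
d_{C\cup\{i\}}=d_C\,\|(I-P_C)b_i\|^2\qquad(i\notin C).\tag{2.2}
$$
To see it, subtract from $b_i$ the vector $P_Cb_i$, which is a combination of the other columns. This preserves the Gram determinant and makes the Gram matrix block diagonal. No linear independence is required.

## 3 DPP for the Nyström Method

**Theorem 1 (Relative Error [4, 5]).** *Let $1\le k\le c\le r(K)$ and $C\sim c$-DPP$(K)$. Then*
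$$
\mathbb E_C\operatorname{tr}(K-\tilde K)\le\frac{c+1}{c+1-k}\sum_{j>k}\lambda_j .\tag{3.1}
$$
*Consequently, whenever $K\ne K_k$,*
$$
\mathbb E_C\!\left[\frac{\|K-\tilde K\|_F}{\|K-K_k\|_F}\right]\le\frac{c+1}{c+1-k}\sqrt{N-k},
\qquad
\mathbb E_C\!\left[\frac{\|K-\tilde K\|_2}{\|K-K_k\|_2}\right]\le\frac{c+1}{c+1-k}\,(N-k).
$$

The proof uses one identity, which relates residuals for $c$ landmarks to projectors for $c+1$ landmarks.

**Lemma 2.** $\displaystyle\sum_{|C|=c}d_C\,\Lambda(I-P_C)=\sum_{|S|=c+1}d_S\,P_S .$

*Proof.* Fix $S$ with $|S|=c+1$. For $i\in S$, let $h_i=(I-P_{S\setminus\{i\}})b_i$ be the height of $b_i$ over the other vectors of $S$. Then
$$
\sum_{i\in S}d_{S\setminus\{i\}}\,b_ih_i^\top=d_S\,P_S.\tag{3.2}
$$
Indeed, both sides vanish on vectors orthogonal to the span of $\{b_i:i\in S\}$. Both send $b_j$ to $d_Sb_j$ for $j\in S$, because $h_i^\top b_j=0$ for $i\ne j$, and $d_{S\setminus\{j\}}\,h_j^\top b_j=d_{S\setminus\{j\}}\|h_j\|^2=d_S$ by (2.2).

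Sum (3.2) over $S$ and write $C=S\setminus\{i\}$. The left side becomes $\sum_{|C|=c}d_C\sum_{i\notin C}b_ib_i^\top(I-P_C)$. Terms with $i\in C$ are zero and may be included, and $\sum_ib_ib_i^\top=\Lambda$. ∎

*Proof (Thm. 1).* Let $T=\mathbb E_C\operatorname{tr}(K-\tilde K)$ and $t=Z_{c+1}/Z_c$. Dividing Lemma 2 by $Z_c$ gives two expressions for one matrix:
$$
M:=\Lambda\,\mathbb E_C[I-P_C]=\sum_{|S|=c+1}\frac{d_S}{Z_c}\,P_S.\tag{3.3}
$$
The weights on the right sum to $t$, and each $P_S$ with nonzero weight has rank $c+1$. Taking traces and using (2.1), we get $T=\operatorname{tr}M=(c+1)t$.

The diagonal entries of an orthogonal projector lie in $[0,1]$. So the first expression gives $M_{jj}\le\lambda_j$, and the second gives $M_{jj}\le t=T/(c+1)$. Use the second bound for $j\le k$ and the first for $j>k$:
$$
T=\sum_jM_{jj}\le\frac{k}{c+1}\,T+\sum_{j>k}\lambda_j .
$$
This is (3.1).

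Since $K-\tilde K$ is PSD, its Frobenius and spectral norms are at most its trace. Finally, $\sum_{j>k}\lambda_j\le\sqrt{N-k}\,\|K-K_k\|_F$ by Cauchy–Schwarz, and $\sum_{j>k}\lambda_j\le(N-k)\lambda_{k+1}=(N-k)\|K-K_k\|_2$. ∎

**Remarks.** The proof explains the constant. Each of the top $k$ directions carries at most a $1/(c+1)$ share of the expected error. The remaining directions must carry at least a $(c+1-k)/(c+1)$ share, and they cannot carry more than their eigenvalues.

Formula (2.2) and the regrouping of pairs $(C,i)$ by $C\cup\{i\}$ come from [2], where they give the scalar identity $T=(c+1)t$. We apply that regrouping before taking the trace. The matrix identity then contains the inequality as well, so the sums $Z_j$ never have to be evaluated or estimated.

The second stage of the established proof can also be shortened directly. Every monomial of the elementary symmetric polynomial $e_{c+1}(\lambda)$ contains at least $c+1-k$ variables with index above $k$, so $(c+1-k)e_{c+1}\le e_c\sum_{j>k}\lambda_j$. We do not claim this count as new, and a related splitting of monomials appears in [9, Lemma 3.1]. That route still needs the first stage, namely $Z_j=e_j(\lambda)$, followed by a second regrouping over subsets of eigenvalues. Our proof has a single regrouping, and its only spectral input is $BB^\top=\Lambda$.

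Nor is Lemma 2 new as a formula. It is a form of the classical Faddeev–LeVerrier recursion, and it can be recovered from the spectral formula of Rodomanov and Kropotov [10] for sums of adjugates of principal submatrices. We recall the recursion also being used for volume-sampled Kaczmarz methods by Entezari and coauthors, but have not checked that attribution. A split into the top $k$ directions and the rest is used for DPPs of random size in [7]. To our knowledge, reading Theorem 1 off the diagonal of (3.3) is new.

## 4 Low-rank Kernel Ridge Regression

This section is an application and is not needed for Theorem 1. Let the labels be $y=z+\epsilon$, where $\epsilon$ has mean zero and covariance $\sigma^2I$. With regularization parameter $\gamma>0$ and $\mu=N\gamma$, the predictor $K(K+\mu I)^{-1}y$ has risk
$$
\mathcal R(K)=\frac{\mu^2}{N}\|(K+\mu I)^{-1}z\|^2+\frac{\sigma^2}{N}\operatorname{tr}\big(K^2(K+\mu I)^{-2}\big).
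$$
The two terms are the bias and the variance. We assume $\mathcal R(K)>0$.

**Theorem 3.** *If $C\sim c$-DPP$(K)$, then*
$$
\mathbb E_C\sqrt{\frac{\mathcal R(\tilde K)}{\mathcal R(K)}}\le1+\frac{\sqrt{c+1}}{N\gamma}\,\frac{Z_{c+1}}{Z_c}.
$$

The bound in [5] has $c+1$ in place of $\sqrt{c+1}$, and writes $e_j(K)$ for $Z_j$. We use the same resolvent comparison as [5], which credits it to work of Bach and of Alaoui and Mahoney. The gain comes from (3.3).

*Proof.* Put $D=K-\tilde K$. By (3.3), $M$ is symmetric and $M\preceq tI$. Symmetry means that $\mathbb E_C[I-P_C]$ commutes with $\Lambda$, and hence with $\Lambda^{1/2}$. So (2.1) gives
$$
\mathbb E_C[D]=UMU^\top\preceq tI .
$$
Since $0\preceq\tilde K\preceq K$, each ordered eigenvalue of $\tilde K$ is at most that of $K$. Thus the variance does not increase, which settles the case $z=0$.

Otherwise let $w=(K+\mu I)^{-1}z$. Then $(\tilde K+\mu I)^{-1}z=w+(\tilde K+\mu I)^{-1}Dw$, and therefore
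$$
\sqrt{\mathcal R(\tilde K)/\mathcal R(K)}\le1+\frac{\|Dw\|}{\mu\|w\|}.
$$
As $D$ is PSD, $\|Dw\|^2\le\operatorname{tr}(D)\,w^\top Dw$. By Cauchy–Schwarz,
$$
\mathbb E_C\|Dw\|\le\sqrt{\mathbb E_C\operatorname{tr}D}\,\sqrt{w^\top\mathbb E_C[D]\,w}\le\sqrt{c+1}\;t\,\|w\|.\qquad∎
$$

**Remarks.** The statement in [5] allows an arbitrary noise covariance, but some restriction is necessary. Take $c=9$, $N=10$, $\mu=1$, $z=0$, $u=N^{-1/2}(1,\dots,1)^\top$, noise covariance $uu^\top$, and $K=I-(1-\eta)uu^\top$ with $0<\eta<1$. Then
$$
\sqrt{\frac{\mathcal R(\tilde K)}{\mathcal R(K)}}=\frac{\|(\tilde K+I)^{-1}\tilde Ku\|}{\eta/(1+\eta)}\ge\frac{\|\tilde Ku\|}{2\eta}=\frac12\|K_{\cdot,C}K_{C,C}^{-1}u_C\| .
$$
As $\eta\to0$, the last vector tends to the vector that equals $u$ on $C$ and is orthogonal to $u$, which has norm $3$. The lower bound thus tends to $3/2$ for every $C$. The upper bound in [5] tends to $1$, because $t\le\eta$.

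## 5 Conclusion

For DPP-Nyström with $c$ landmarks, the expected residual is a nonnegative combination of projectors of rank $c+1$. Reading off its diagonal proves the relative error bounds of Li, Jegelka and Sra, with the same constants and without the Guruswami–Sinop lemma. The same representation bounds the expected residual in every direction, which gives a smaller risk bound for kernel ridge regression under white noise.
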